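# When Stabilize-Avoid Becomes Reach-Avoid: A Sharp Decay-Rate Threshold for Point Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask when the stabilize-avoid (SA) problem of Li, Gong, and Herbert is in fact a reach-avoid (RA) problem with a one-point target. Their two-step method uses a robust control Lyapunov-value function (R-CLVF) with a user-chosen decay rate $\theta$. We study stabilization to a point $p$ for bounded dynamics that are Lipschitz in the state with constant $L_f$. Suppose that, for a single $\theta>L_f$, the R-CLVF is finite near $p$ and smaller there than the distance from $p$ to the obstacles. We prove that every state of the SA set can then be steered safely and exactly to $p$ in finite time, under every disturbance signal known in advance. No differentiability, convexity, or accessibility is assumed, and the statement is false for $\theta=L_f$. For undisturbed systems, the best decay rate is therefore either at most $L_f$ or infinite. Finally, we show that no such threshold exists against a disturbance that reacts to the state. In planar games with $L_f=1$, the best rate can be any positive number, and the R-CLVF can exist for every rate while the disturbance prevents arrival forever.

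## I. INTRODUCTION

Reaching a goal and stabilizing to it are different control tasks: the first ends at a finite time, while the second only requires convergence. Li, Gong, and Herbert [1] combine them to stabilize a disturbed system among obstacles. A discounted RA value function brings the state into a sublevel set of the R-CLVF of [2], and the R-CLVF then takes over.

Each step has its own exponent. The discount factor $\gamma$ of the first step is taken above the Lipschitz constant $L_f$ of the dynamics. The decay rate $\theta$ of the second step is left to the user. We ask what happens when $\theta$ also exceeds $L_f$. No single control signal can bring two states together that quickly, so such a rate must reflect real control authority. However, it is not clear that this authority is enough to arrive exactly. The question also bears on closed targets, for which the sign of a value function does not in general decide the RA problem [1], [3].

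For linear systems with unconstrained inputs, the answer is classical. Stabilizability at every rate is equivalent to controllability for time-invariant systems [4]. Versions hold for time-varying systems [5] and for groups on Hilbert spaces [6], [7]. The argument in [7, Remark 11] compares the decay rate with the fastest contraction of the free flow, and we use the same comparison.

For nonlinear systems, well-known results go in the opposite direction, from controllability to stabilization [8], [9]. In the direction studied here, superposition and duality are unavailable. Under the assumptions of [1], there is also no linearization or Lie algebra, so the smooth accessibility and orbit theorems [10], [11] do not apply. The Lipschitz versions in [12], [13] require bracket or involutivity conditions that we do not have.

Our main contributions are:

1. We prove that, for Lipschitz dynamics and a fixed disturbance signal, a compact set can be reached exactly if its trajectories can be tracked from a neighborhood with error $o(e^{-L_ft})$ (Theorem 1).
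2. We deduce that an R-CLVF for a point $p$ with $\theta>L_f$, smaller near $p$ than the distance to the obstacles, yields safe and exact arrival under each known disturbance signal (Theorem 2). For undisturbed systems, this gives a gap in the possible decay rates (Corollary 1).
3. We construct planar games in which both exact arrival and the gap fail against a reactive disturbance (Theorem 3).

To the best of our knowledge, the passage from a decay rate to exact arrival has not previously been established for general Lipschitz systems. The proof takes from Krener [10] and Sussmann [11] the idea of a family of controls of maximal rank, and replaces the resulting submanifold by the support of a current. The transport of currents by Lipschitz flows is studied in [14]; we need only classical facts about it.

Section II gives the setting. Section III proves the tracking theorem, Section IV applies it to the R-CLVF, and Section V treats reactive disturbances.

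## II. BACKGROUND

### A. Dynamic System

Consider
$$\dot x=f(x,u,d),\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\quad d\in\mathcal D, \tag{1}$$
with $\mathcal U,\mathcal D$ compact and $f$ continuous. We assume that $\|f\|\le v_f$ for some $v_f>0$, and that $f$ is $L_f$-Lipschitz in $x$ for every $(u,d)$. The norm is Euclidean, and $B(z,\rho)$ denotes an open ball.

Signals $\mathrm u(\cdot)$ and $\mathrm d(\cdot)$ are measurable. The set $\Lambda$ consists of the non-anticipative strategies $\lambda:\mathrm u\mapsto\mathrm d$. That is, for every $t$, controls that agree a.e. on $[0,t]$ have images that agree a.e. on $[0,t]$. Every fixed signal $\mathrm d$ is a constant strategy.

Fix a signal $\mathrm d$. The flow map $\Phi$ of any control over an interval of length $h$ is a homeomorphism of $\mathbb R^n$ with
$$e^{-L_fh}\|x-y\|\le\|\Phi(x)-\Phi(y)\|\le e^{L_fh}\|x-y\|,\qquad \|\Phi(x)-x\|\le v_fh. \tag{2}$$
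A *relaxed trajectory* is a solution of $\dot\xi(t)\in\operatorname{co}f(\xi(t),\mathcal U,\mathrm d(t))$. We use two standard facts [15, Ch. 10].

- **(R1)** A locally uniform limit of trajectories is a relaxed trajectory.
- **(R2)** On a compact interval, every relaxed trajectory is a uniform limit of trajectories with the same initial state and piecewise constant controls.

### B. Reach-Avoid and Stabilize-Avoid Problems

Let the constraint set $\mathcal C=\{c<0\}$ be given by a bounded Lipschitz function $c$, and let $p\in\mathcal C$. Write $\xi$ for the trajectory from $x$ under $\mathrm u$ and $\lambda[\mathrm u]$. For any set $A$, define
$$\mathcal{RA}(A,\mathcal C)=\{x:\forall\lambda\in\Lambda\ \exists\,\mathrm u,T\ \text{ with }\xi([0,T])\subset\mathcal C,\ \xi(T)\in A\},$$
$$\mathcal{SA}(p,\mathcal C)=\{x:\forall\lambda\in\Lambda\ \exists\,\mathrm u\ \text{ with }\xi([0,\infty))\subset\mathcal C,\ \xi(t)\to p\}.$$

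**Definition 1.** The R-CLVF of $p$ with rate $\theta>0$ is
$$V_\theta(x)=\lim_{t\to\infty}\sup_{\lambda\in\Lambda}\inf_{\mathrm u}\max_{s\in[0,t]}e^{\theta s}\|\xi(s)-p\|\in[0,\infty].$$
The *critical rate* $\theta^*$ is the supremum of the rates for which $V_\theta$ is finite on a neighborhood of $p$. It is zero if there are none.

In [1], [2], the radius of the smallest robustly control invariant set is subtracted from $\|\xi-p\|$. We treat the case where that radius is zero, so that the invariant set is $\{p\}$. For levels $0<M<M'$ and $\gamma>0$, the SA value function of [1] is
$$V^{\rm SA}_\gamma(x)=\sup_\lambda\inf_{\mathrm u}\inf_{t\ge0}\max\Big\{e^{-\gamma t}\big(\min\{V_\theta(\xi(t)),M'\}-M\big),\ \max_{s\in[0,t]}e^{-\gamma s}c(\xi(s))\Big\}.$$

We address two problems.

**Problem 1:** For which $\theta$ does the existence of $V_\theta$ near $p$ imply that $p$ can be reached in finite time?

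**Problem 2:** Which values can $\theta^*$ take, for a given $L_f$?

### C. Lipschitz Chains

Let $Q\subset\mathbb R^k$ be a closed box and $\Psi:Q\to\mathbb R^n$ a Lipschitz map. Define the current $T_\Psi(\omega)=\int_Q\Psi^*\omega$ on smooth $k$-forms $\omega$. Its support $S_\Psi$ is a compact subset of $\Psi(Q)$. For $k=0$, the box is a point, $\partial Q$ is empty, and $T_\Psi$ is a Dirac mass. The following facts are in [16, §4.1] and [17].

- **(G1)** If $\Phi$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$, then $S_{\Phi\circ\Psi}=\Phi(S_\Psi)$. This is the inclusion $\operatorname{spt}\Phi_\#T\subset\Phi(\operatorname{spt}T)$, applied to $\Phi$ and $\Phi^{-1}$.
- **(G2)** If $H$ is Lipschitz on a box $R\subset\mathbb R^{k+1}$, then $\int_{\partial R}H^*\omega=\int_RH^*d\omega$.
- **(G3)** If $G:Q\to\mathbb R^k$ is Lipschitz and $\varphi$ is smooth with compact support disjoint from $G(\partial Q)$, then
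$$\int_Q\varphi(G)\det DG=\int\varphi(w)\deg(G,Q,w)\,dw.$$

## III. EXACT ARRIVAL FROM FAST TRACKING

Throughout this section the signal $\mathrm d$ is fixed. If the states reachable at some time filled a ball, the argument would be short. By (2), the radius of that ball shrinks no faster than $e^{-L_ft}$, so its image eventually covers a trajectory that its center tracks more quickly. We construct a substitute for the ball when the reachable set may be thin.

### A. Families of Controls of Maximal Rank

Fix a relatively open set $\Omega\subset[0,\infty)\times\mathbb R^n$ and an initial state $x$ with $(0,x)\in\Omega$.

**Definition 2.** A *$j$-family* with final time $t$ assigns a piecewise constant control $\mathrm u^\tau$ on $[0,t]$ to each $\tau$ in a closed box $Q\subset\mathbb R^j$. We require that $\mathrm u^\tau$ and $\mathrm u^{\tau'}$ differ on a set of measure at most a constant times $\|\tau-\tau'\|$. The *endpoint map* $\Psi(\tau)$ is the state reached from $x$ at time $t$. A parameter $\tau$ is *admissible* if the graph of its trajectory lies in $\Omega$.

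By Gronwall's inequality, the trajectory depends on $\tau$ in a Lipschitz way. Hence $\Psi$ is Lipschitz and the admissible parameters form a relatively open set. We refer to a family by its endpoint map.

Let $k$ be the largest integer for which some $k$-family has an injective derivative at some admissible interior parameter. The value $0$ always qualifies, and $k\le n$. By maximality and Rademacher's theorem,
$$\text{every $(k+1)$-family has rank at most $k$ at almost every admissible parameter.} \tag{3}$$

For a $k$-family, define the open set
$$O_\Psi=\mathbb R^n\setminus\Psi\big(\partial Q\cup\{\tau:\tau\text{ is not admissible}\}\big).$$
Every point of $S_\Psi\cap O_\Psi$ is the endpoint of an admissible trajectory. We call $\Psi$ *$\rho$-regular at $z$* if $z\in S_\Psi$ and $B(z,\rho)\subset O_\Psi$.

**Lemma 1.** (Existence) Some $k$-family is $\rho$-regular at some point, for some $\rho>0$.

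*Proof.* For $k=0$, take final time $0$. Otherwise, let $D\Psi(\tau^*)$ be injective at an admissible interior parameter. Choose a linear map $P:\mathbb R^n\to\mathbb R^k$ with $P\,D\Psi(\tau^*)=I$, and put $A(y)=P(y-\Psi(\tau^*))$.

Restrict the family to a cube $Q$ with center $\tau^*$ and half side $\delta$. For small $\delta$, all its parameters are admissible, and $G=A\circ\Psi$ satisfies $\|G(\tau)-(\tau-\tau^*)\|\le\delta/2$ on $Q$. Every $w\in B(0,\delta/2)$ then lies outside $G(\partial Q)$ and has degree one.

Take a smooth $\varphi$ supported in this ball with integral one, and let $\omega=A^*(\varphi\,dw)$. By (G3), $T_\Psi(\omega)=1$. Thus $S_\Psi$ meets the support of $\omega$, which is disjoint from $\Psi(\partial Q)$. So $S_\Psi$ meets the open set $O_\Psi$. ∎

The next lemma shows that, locally, all controls move $S_\Psi$ to the same set.

**Lemma 2.** (Independence of the Control) Let $\Psi$ have final time $t$ and be $\rho$-regular at $z$. Put $h=\rho/(8v_f)$ and suppose $[t,t+h]\times B(z,2\rho)\subset\Omega$. If $\Phi,\Phi'$ are the flow maps over $[t,t+h]$ of two piecewise constant controls, then
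$$\Phi(S_\Psi)\cap B(z,3\rho/4)=\Phi'(S_\Psi)\cap B(z,3\rho/4).$$

*Proof.* Extend $\mathrm u^\tau$ by the first control on $[t,\sigma)$ and by the second on $[\sigma,t+h]$. This gives a $(k+1)$-family $H(\sigma,\tau)$ on $[t,t+h]\times Q$, with
$$H(t+h,\cdot)=\Phi\circ\Psi,\qquad H(t,\cdot)=\Phi'\circ\Psi.$$

Suppose $H(\sigma,\tau)\in B(z,3\rho/4)$. By (2), $\Psi(\tau)\in B(z,7\rho/8)$, so $\tau$ is interior and admissible for $\Psi$. The added part of the trajectory stays in $B(z,\rho)$, so $(\sigma,\tau)$ is admissible for $H$.

Now let $\omega$ be a $k$-form supported in $B(z,3\rho/4)$. Then $H^*\omega$ vanishes on $[t,t+h]\times\partial Q$, and $H^*d\omega=0$ a.e. by (3). By (G2), $T_{\Phi\circ\Psi}(\omega)=T_{\Phi'\circ\Psi}(\omega)$. The two supports therefore agree in the ball, and (G1) gives the claim. ∎

**Lemma 3.** (Propagation) Under the hypotheses of Lemma 2, let $\xi$ be a relaxed trajectory with $\xi(t)=z$, and let $0<\varepsilon<1$. There is a $k$-family $\Psi^+$ with final time $t+h$ that is $\rho^+$-regular at $\xi(t+h)$, where $\rho^+=(1-\varepsilon)e^{-L_fh}\rho$. Moreover, every relaxed trajectory $\eta$ with $\|\eta(t)-z\|\le\rho/8$ satisfies
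$$\operatorname{dist}(\eta(t+h),S_{\Psi^+})\ge e^{-L_fh}\operatorname{dist}(\eta(t),S_\Psi). \tag{4}$$

*Proof.* All flow maps below are those of piecewise constant controls on $[t,t+h]$. By (R2), choose $\Phi$ with $\|\Phi(z)-\xi(t+h)\|\le\varepsilon e^{-L_fh}\rho$. Put $\Psi^+=\Phi\circ\Psi$, so that $S_{\Psi^+}=\Phi(S_\Psi)$.

By Lemma 2, $\Phi'(z)\in S_{\Psi^+}$ for every $\Phi'$. Since $S_{\Psi^+}$ is closed, (R2) gives $\xi(t+h)\in S_{\Psi^+}$.

If $\Psi^+(\tau)\in B(\xi(t+h),\rho^+)$, then $\|\Psi^+(\tau)-\Phi(z)\|<e^{-L_fh}\rho$, so $\Psi(\tau)\in B(z,\rho)$ by (2). Hence $\tau$ is interior and admissible for $\Psi$. Its continuation stays in $B(z,2\rho)$, so it is admissible for $\Psi^+$. This proves regularity.

For (4), let $w=\Phi'(\eta(t))$. Then $\|w-z\|\le\rho/4$, and $\Phi(z)\in S_{\Psi^+}$ is within $3\rho/8$ of $w$. A point of $S_{\Psi^+}$ nearest to $w$ is thus within $5\rho/8$ of $z$, and by Lemma 2 it lies in $\Phi'(S_\Psi)$. Therefore
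$$\operatorname{dist}(w,S_{\Psi^+})\ge\operatorname{dist}(w,\Phi'(S_\Psi))\ge e^{-L_fh}\operatorname{dist}(\eta(t),S_\Psi).$$
By (R2), we can let $w\to\eta(t+h)$. ∎

### B. The Tracking Theorem

**Theorem 1.** (Exact Arrival) Fix a signal $\mathrm d$. Let $K\subset\mathcal N\subset\mathcal C$, with $K$ compact and $\mathcal N$ open. Suppose that from every initial time and every state in $\mathcal N$ there is a relaxed trajectory $\xi$ that stays in $\mathcal C$ and satisfies
$$e^{L_ft}\|\xi(t)-\eta(t)\|\to0 \tag{5}$$
for some relaxed trajectory $\eta$ in $K$, defined for all large $t$. Then every state that can be steered within $\mathcal C$ to $\mathcal N$ can be steered within $\mathcal C$ to $K$ in finite time, by a piecewise constant control.

*Proof.* Let $\Omega$ be the set of pairs $(t,y)$ from which some control keeps the state in $\mathcal C$ until it is in $\mathcal N$. This set is relatively open and contains $[0,\infty)\times\mathcal N$. By (R2), it is unchanged if relaxed trajectories are allowed. Let $(0,x)\in\Omega$.

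Lemma 1 gives a family $\Psi_0$, with final time $t_0$, that is regular at a point $z_0$. In particular, $(t_0,z_0)\in\Omega$. Steering to $\mathcal N$ and then using the hypothesis, we obtain a relaxed trajectory $\xi$ from $(t_0,z_0)$ that satisfies (5). Its graph lies in $\Omega$, and it approaches the compact set $K\subset\mathcal N$. Hence, for some $r>0$, the family $\Psi_0$ is $r$-regular at $z_0$ and
$$\{t\}\times B(\xi(t),3r)\subset\Omega\qquad\text{for all }t\ge t_0.$$

Apply Lemma 3 repeatedly along $\xi$, with $\rho_0=r$, $\varepsilon_i=2^{-i-2}$, and $t_{i+1}=t_i+\rho_i/(8v_f)$. Its hypothesis on $\Omega$ holds because $\rho_i\le r$. We obtain families $\Psi_i$, with final times $t_i$, that are $\rho_i$-regular at $\xi(t_i)$, where
$$\rho_i\ge\tfrac r2\,e^{-L_f(t_i-t_0)}.$$
This bound also shows that $t_i\to\infty$.

Put $\kappa=re^{L_ft_0}/16$. We claim that, for every $i$ and every relaxed trajectory $\zeta$ on $[t_i,\infty)$,
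$$\sup_{t\ge t_i}e^{L_ft}\|\zeta(t)-\xi(t)\|\le\kappa\ \text{ and }\ e^{L_ft}\|\zeta(t)-\xi(t)\|\to0\quad\Longrightarrow\quad\zeta(t_i)\in S_{\Psi_i}\cap O_{\Psi_i}. \tag{6}$$
Indeed, $\|\zeta(t_j)-\xi(t_j)\|\le\rho_j/8$ for all $j\ge i$. So $\zeta(t_i)\in O_{\Psi_i}$, and by (4) the numbers
$$a_j=e^{L_ft_j}\operatorname{dist}(\zeta(t_j),S_{\Psi_j}),\qquad j\ge i,$$
are nondecreasing. They tend to zero because $\xi(t_j)\in S_{\Psi_j}$. Thus $a_i=0$, which proves (6).

For large $i$, (6) applies to $\zeta=\eta$. Then $\eta(t_i)\in K$ is the endpoint of an admissible trajectory from $x$, and that trajectory stays in $\mathcal C$. ∎

**Remark 1.** (Tracking Is Needed) Condition (5) cannot be replaced by fast decay of the distance to an invariant set. Take planar dynamics equal to $\dot x=-x$ on a large disc, with $L_f=1$. Let $K$ be the union of the closed unit discs centered at $(0,\pm1)$. States off the horizontal axis enter $K$ and remain there. Nonzero states on the axis approach $K$ at distance $O(e^{-2t})$ and never reach it.

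## IV. THE THRESHOLD FOR THE STABILIZE-AVOID PROBLEM

We first extract trajectories from the R-CLVF.

**Lemma 4.** Suppose $V_\theta(y)<\infty$. For every signal $\mathrm d$ and every $t'\ge0$, there is a relaxed trajectory from $(t',y)$ with
$$\|\xi(t)-p\|\le V_\theta(y)\,e^{-\theta(t-t')},\qquad t\ge t'. \tag{7}$$
Moreover, the constant $p$ is a relaxed trajectory for every signal.

*Proof.* Use the constant strategy $\mathrm d(t'+\cdot)$ in Definition 1. For each $j$, some control achieves (7) on $[t',t'+j]$ with $V_\theta(y)+1/j$ in place of $V_\theta(y)$. The Arzelà–Ascoli theorem and (R1) give (7).

If $0\notin\operatorname{co}f(p,\mathcal U,d)$ for some $d\in\mathcal D$, then under this constant disturbance some linear function of the state increases at a fixed positive rate near $p$. This contradicts (7). ∎

**Theorem 2.** (Fast Stabilization Implies Exact Reach) Let $\theta>L_f$. Suppose that, on an open neighborhood $\mathcal N$ of $p$,
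$$V_\theta<\operatorname{dist}(p,\mathbb R^n\setminus\mathcal C), \tag{8}$$
where the right side is $\infty$ if there are no obstacles. Let $x$ belong to $\mathcal{RA}(\mathcal N,\mathcal C)$, which contains $\mathcal{SA}(p,\mathcal C)$, and let $\mathrm d$ be any signal.

(a) Some piecewise constant control steers $x$ within $\mathcal C$ exactly to $p$ in finite time.

(b) Suppose also that $V_\theta(y)\to0$ as $y\to p$. Then there are a time $T$ and neighborhoods of $x$ and of $p$ such that every state in the first can be steered within $\mathcal C$ to every state in the second at time $T$.

*Proof.* By (8), the trajectories (7) from $\mathcal N$ stay in $\mathcal C$. They satisfy (5) with $\eta\equiv p$. Theorem 1 with $K=\{p\}$ proves (a).

For (b), keep the notation of the proof of Theorem 1. Choose $i$ with $e^{L_ft}\|\xi(t)-p\|\le\kappa/2$ for $t\ge t_i$. Every $y$ near $p$ has $V_\theta(y)\le\kappa e^{-L_ft_i}/2$, so (6) applies to the trajectory (7) from $(t_i,y)$. Hence $S_{\Psi_i}\cap O_{\Psi_i}$ contains a neighborhood of $p$.

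A Lipschitz image of a box of dimension less than $n$ has measure zero, so $k=n$. The degree of $\Psi_i$ is constant near $p$, and it is nonzero by (G3), since $p\in S_{\Psi_i}$.

Apply the same controls from an initial state $x'$ near $x$. The resulting endpoint map is uniformly close to $\Psi_i$. By stability of the degree, it attains every $y$ near $p$ at some parameter $\tau(x',y)$. As $(x',y)\to(x,p)$, every limit point of these parameters lies in $\Psi_i^{-1}(p)$ and is therefore admissible. So the corresponding trajectories stay in $\mathcal C$ when $(x',y)$ is close enough to $(x,p)$. Take $T=t_i$. ∎

With $x=p$, part (b) gives local controllability at $p$. In both parts, the time and the control may depend on $\mathrm d$.

**Corollary 1.** (Gap in the Decay Rates) Suppose $f$ does not depend on $d$.

(a) Either $\theta^*\le L_f$ or $\theta^*=\infty$. In the second case, $\{V_\theta<\infty\}=\mathcal{RA}(\{p\},\mathbb R^n)$ for every $\theta>0$.

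(b) Suppose $0\in f(p,\mathcal U)$ and (8) holds for some $\theta>L_f$. Then
$$\mathcal{SA}(p,\mathcal C)=\mathcal{RA}(\{p\},\mathcal C).$$
If $\mathcal N=\{V_\theta<M\}$, both sets equal $\{V_\gamma^{\rm SA}<0\}$ for every $\gamma>0$.

*Proof.* (a) If $\theta^*>L_f$, Theorem 2 applies with $\mathcal C=\mathbb R^n$ and some $\mathcal N$. Let $\theta>0$ be arbitrary. If $V_\theta(x)<\infty$, then Lemma 4 and (R2) steer $x$ into $\mathcal N$, so $x$ can reach $p$.

Conversely, a trajectory that reaches $p$ at time $T$ can be continued by the relaxed trajectory $p$. Applying (R2) on each finite horizon gives $V_\theta(x)\le\max_{s\le T}e^{\theta s}\|\xi(s)-p\|$. In particular, every $V_\theta$ is finite on $\mathcal N$.

(b) Since the state can be held at $p$, Theorem 2 gives
$$\mathcal{RA}(\{p\},\mathcal C)\subset\mathcal{SA}(p,\mathcal C)\subset\mathcal{RA}(\mathcal N,\mathcal C)\subset\mathcal{RA}(\{p\},\mathcal C).$$
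Without a disturbance, $V^{\rm SA}_\gamma(x)<0$ says exactly that $x\in\mathcal{RA}(\{V_\theta<M\},\mathcal C)$. ∎

Thus an undisturbed system admits a rate $\theta>L_f$ only if all states near $p$ can reach $p$ exactly. In the setting of part (b), the two-step method then computes the RA set of the closed target $\{p\}$.

**Remark 2.** (Sharpness) Let $\operatorname{sat}$ denote truncation to $[-1,1]$. The system
$$\dot x_1=-\operatorname{sat}(x_1),\qquad\dot x_2=-\mu\operatorname{sat}(x_2),\qquad0\le\mu\le1,$$
has $L_f=1$ and $\theta^*=\mu$ at the origin. For $\mu=1$ we have $V_1(x)=\|x\|$ near the origin, yet no other state reaches it. So Theorem 2 fails at $\theta=L_f$.

**Remark 3.** (A Neighborhood Is Needed) Fast convergence from one state is not enough. Consider
$$\dot x_1=u,\qquad\dot x_2=\min\{1,|x_1+u/\beta|\},\qquad|u|\le1,$$
which has $L_f=1$ for every $\beta>0$. From $(s,0)$ with $0<s\le1/\beta$, the control $u=-\beta x_1$ converges to the origin at rate $\beta$. A trajectory from this state that reached the origin would have to keep $x_2=0$. This forces the same control, which never arrives.

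## V. EXAMPLES WITH A REACTIVE DISTURBANCE

We now show that the fixed signal in Theorem 2 cannot be replaced by a strategy, however large $\theta$ is. Consider the saturated double integrator
$$\dot x_1=\operatorname{sat}(x_2)+u_1+d_1,\qquad\dot x_2=u_2+d_2, \tag{9}$$
with $L_f=1$, $p=0$, and $\mathcal C=\mathbb R^2$. Let $\mathcal D$ be the closed unit disc, and let $\mathcal U\supset\mathcal D$ be compact, convex, and symmetric about the origin. The advantage of the control in direction $q$ is
$$g(q)=\max_{u\in\mathcal U}q\cdot u-\|q\|\ge0.$$
Both players will use sample-and-hold rules in the manner of [18].

**Lemma 5.** (Stabilization) Let $\theta>0$, and let $W$ be a norm that is $C^1$ away from the origin. Suppose $x_2\,\partial_1W(x)<-\theta W(x)$ at every $x\ne0$ with $g(\nabla W(x))=0$. Then $V_\theta(x)=O(\|x\|)$ near the origin, and $\mathcal{SA}(0,\mathbb R^2)$ contains a neighborhood of the origin.

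*Proof.* Write $x=s\hat x$ with $W(\hat x)=1$. For small $s>0$,
$$\min_u\max_d\nabla W(x)\cdot f(x,u,d)+\theta W(x)=s\big(\hat x_2\,\partial_1W(\hat x)+\theta\big)-g(\nabla W(\hat x)).$$
On the compact set of $\hat x$ where the coefficient of $s$ is nonnegative, $g(\nabla W)$ is bounded below by a positive constant. Hence the expression is negative for $0<s\le s_0$, for some $s_0>0$.

Fix $0<\delta<s_0/2$. The controller samples the state periodically and holds a minimizing $u$. For a short enough period, $W$ changes by at most $\delta/2$ in each period. By uniform continuity, we can also ensure $\dot W\le-\theta W$ during any period that starts with $\delta\le W\le s_0$. This rule defines a control against every $\lambda\in\Lambda$, and for $W(x)\le s_0$ it gives
$$W(\xi(t))\le\max\{e^{-\theta t}W(x),\,2\delta\}.$$

Letting $\delta\to0$ on each finite horizon bounds $V_\theta$ by a constant times $W$. Using the rule in successive stages, with $\delta$ halved each time, gives convergence to the origin. ∎

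For $\alpha>0$, put
$$q_\pm=(1,\pm\alpha),\qquad b=\sqrt2-1,\qquad\Theta_\alpha=\frac1{\sqrt2\,\alpha},\qquad\|x\|_\alpha=\max\{|q_+\cdot x|,\ b\,|q_-\cdot x|\}.$$

**Lemma 6.** (Evasion) Let $\beta,s\ge0$ satisfy $g(q_\pm)\le\beta s$, and let $\vartheta>\Theta_\alpha+\beta$. From any $x$ with $\|x\|_\alpha>s$, the disturbance has a strategy that ensures $\|\xi(t)\|_\alpha\ge e^{-\vartheta t}\|x\|_\alpha$ up to the first time at which $\|\xi\|_\alpha=s$.

*Proof.* Given a state $y$, put $m=\|y\|_\alpha$ and choose $q\in\{\pm q_+,\pm bq_-\}$ with $q\cdot y=m$. We have $y_2=(q_+\cdot y-q_-\cdot y)/(2\alpha)$ and $1/b-1=1+b=\sqrt2$. In all four cases this gives $q_1y_2\ge-\Theta_\alpha m$. The same bound holds for $q_1\operatorname{sat}(y_2)$.

Choose $\varepsilon,h_0>0$ such that $1-(\Theta_\alpha+\beta+\varepsilon)h\ge e^{-\vartheta h}$ for $0\le h\le h_0$. At a sampling time with state $y$ and $m>s$, the disturbance holds $d=q/\|q\|$ for a time $\min\{h_0,\varepsilon m/v_f\}$. Since $|q_1|\le1$ and $g(q)\le\beta m$, during this period
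$$\tfrac{d}{dt}\,q\cdot\xi\ge q_1\operatorname{sat}(\xi_2)-g(q)\ge-(\Theta_\alpha+\varepsilon+\beta)m.$$

After an elapsed time $h$ within the period, we therefore have $\|\xi\|_\alpha\ge q\cdot\xi\ge e^{-\vartheta h}m$. Induction gives the stated bound, which also prevents the sampling times from accumulating. The rule uses only past states, so it is non-anticipative. ∎

**Theorem 3.** (No Threshold for Games) Consider (9).

(a) For every $\Theta>0$ there is a rhombus $\mathcal U$ with $\theta^*=\Theta$. More precisely, $V_\theta(x)=O(\|x\|)$ near the origin if $\theta<\Theta$, and $V_\theta(x)=\infty$ for all $x\ne0$ if $\theta>\Theta$.

(b) There is a compact convex $\mathcal U$ for which $V_\theta(x)=O(\|x\|)$ near the origin for every $\theta>0$.

In both cases, $\mathcal{SA}(0,\mathbb R^2)$ contains a neighborhood of the origin, but $\mathcal{RA}(\{0\},\mathbb R^2)=\{0\}$.

*Proof.* (a) Choose $\alpha$ with $\Theta_\alpha=\Theta$, and let $\mathcal U=\{u:|q_\pm\cdot u|\le\|q_\pm\|\}$. Then $g(q_\pm)=0$. Lemma 6 with $\beta=s=0$ shows that the disturbance keeps every $x\ne0$ from reaching the origin, and that $V_\theta(x)=\infty$ for $\theta>\Theta$.

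Now let $\theta<\Theta$. A unit vector parallel to neither $q_+$ nor $q_-$ lies in the interior of $\mathcal U$, so $g$ is positive there. It thus suffices to check the hypothesis of Lemma 5 where $\nabla W$ is parallel to $q_\pm$.

In the coordinates $w=(q_+\cdot x,\ b\,q_-\cdot x)$, the unit ball of $\|\cdot\|_\alpha$ is $[-1,1]^2$. Direct substitution gives
$$\frac{x_2}{q_+\cdot x}=-\Theta\ \text{ at }w=(1,1),\qquad\frac{x_2}{q_-\cdot x}=-\Theta\ \text{ at }w=(-1,1).$$
Rotate the square slightly clockwise. These two vertices become the unique maximizers of $w_1$ and $w_2$, respectively. Let $W$ be the norm whose unit ball is the $\ell^N$ ball rotated by the same angle, with $N$ large and even. Taking the angle small and then $N$ large, the maximizers of $w_1$ and $w_2$ on this ball are as close as we wish to the two vertices above.

Suppose $W(x)=1$ and $\nabla W(x)$ is a positive multiple of $q_\pm$. Then $x$ is the corresponding maximizer, and Euler's identity gives $\nabla W(x)=q_\pm/(q_\pm\cdot x)$. Hence
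$$x_2\,\partial_1W(x)=\frac{x_2}{q_\pm\cdot x}<-\theta.$$
Negative multiples follow by symmetry, so Lemma 5 applies.

(b) Let $q^j_\pm=(1,\pm1/j)$ and
$$\mathcal U=\{u:|q^j_\pm\cdot u|\le\|q^j_\pm\|+6^{-j}\ \text{ for all }j\ge1\}.$$
A unit vector $q$ with $|q_1|<1$ satisfies every constraint strictly, and its slack tends to $1-|q_1|>0$ as $j\to\infty$. So $q$ is interior to $\mathcal U$, and $g$ can vanish only on multiples of $(1,0)$.

Given $\theta$, take $\mu>\theta$ and $W(x)^2=x_1^2+(x_2+\mu x_1)^2$. Where $\partial_2W=0$, we have $x_2=-\mu x_1$ and $x_2\,\partial_1W=-\mu W$. Lemma 5 applies.

It remains to prevent arrival. As in Besicovitch's solution of the lion-and-man problem [19], we use phases whose lengths have a divergent sum. The identity
$$q^j_\pm=\big(1+\tfrac1{2j}\big)q^{j+1}_\pm-\tfrac1{2j}\,q^{j+1}_\mp$$
gives $\|x\|_{1/j}\le3\|x\|_{1/(j+1)}$. In particular, every $x\ne0$ satisfies $\|x\|_{1/j}\ge2\cdot6^{-j}$ for some $j$.

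Phase $j$ starts from a state satisfying this inequality. The disturbance uses Lemma 6 with $\alpha=1/j$, $s=6^{-j}$, $\beta=1$, and $\vartheta=j+2$. The phase ends, if ever, when $\|\xi\|_{1/j}=6^{-j}$. At that time $\|\xi\|_{1/(j+1)}\ge2\cdot6^{-j-1}$, so phase $j+1$ can start.

Phase $j$ lasts at least $(\log2)/(j+2)$. These lengths have a divergent sum, so the phases cover all time. The state is nonzero throughout every phase. ∎

In these games the two players are exactly balanced in some directions. We do not claim that this behavior is typical.

## VI. CONCLUSIONS

In this article, we showed that the Lipschitz constant is a sharp threshold for the decay rate of an R-CLVF that stabilizes to a point. Above it, and under the obstacle condition (8), every state of the SA set can reach the point safely in finite time under each known disturbance signal. For undisturbed systems, the critical rate lies in $[0,L_f]\cup\{\infty\}$. Against a reactive disturbance, it can be any positive number, and even an infinite critical rate does not imply arrival.

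The proof gives no explicit bound on the arrival time. For invariant sets larger than a point, our result requires the tracking condition (5).
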